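\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\run}[1]{\|#1\|_K}

\begin{document}
\title{Depersonalized Federated Learning Revisited: A Short Convergence Proof by Averaging over Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) trains one model on data that stay with many clients.
FedDeper, due to Zhou, Li, Tang and Wang, counters the heterogeneity of these data by pushing each uploaded model away from a personalized model stored on the client.
The stored models become stale under client sampling, and the known non-convex analysis controls them through six lemmas and a tuned potential function.
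We give a short, self-contained proof of the same theorem, including its explicit constants.
Every quantity is measured in one root-mean-square norm over all clients and rounds, so that the recursions are replaced by a few inequalities between numbers.
The proof also yields a smaller bound under a weaker step-size condition, and this bound contains no inverse power of the sampling ratio.
\end{abstract}
\begin{IEEEkeywords}
Federated learning, depersonalization, client sampling, non-convex optimization, small-gain argument
\end{IEEEkeywords}

\section{Introduction}
In federated learning (FL), clients cooperate to train a model without exchanging their data.
The basic method, FedAvg \cite{FedAvg}, lets a random subset of clients take several steps of stochastic gradient descent (SGD) and then averages the results.
Two effects slow it down: (i) only some clients take part in each round, and (ii) local models drift apart because the local objectives differ.
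Works \cite{FAC,SCAFFOLD,ABC} quantify these effects, while FedProx \cite{FedProx} and SCAFFOLD \cite{SCAFFOLD} reduce the drift by changing the local update.

Zhou, Li, Tang and Wang \cite{Deper} proposed FedDeper, which corrects the drift with a personalized model kept on each client.
Their main result \cite[Theorem 1]{Deper} bounds the average squared gradient of the global model for non-convex objectives.
To our knowledge, theirs is the only earlier proof of it.
That proof follows five deviation sequences, unrolls a recursion over local steps, builds a potential function, and finally checks the signs of three polynomials in the step size.
The later method FedInit \cite{FedInit,FedInit2} also moves away from a stored local model, but only when a round starts, so its analysis does not cover FedDeper.

\emph{The theorem concerns an average over rounds, so the deviations need only be bounded on average.}
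We therefore average first and estimate afterwards.
Closing a loop of inequalities between norms of whole sequences is the small-gain method, which Nedi\'c, Olshevsky and Shi \cite{DIGing} used for distributed optimization.
Errors summed over iterations play a similar role in the non-convex analysis of \cite{GT}.
We also borrow three standard devices: virtual updates for idle clients \cite{FAC,Pillutla,ABC}, the summed descent inequality \cite{GL}, and the use of the conditional mean of the server step when estimating stale states \cite{SCAFFOLD,Deper}.
Our contributions are the following.
\begin{itemize}
\item We prove \cite[Theorem 1]{Deper} from three short lemmas, with no potential function and no unrolled recursion. No result of the works above is assumed.
\item We obtain a three-term bound with smaller constants, valid for a larger range of step sizes and free of inverse powers of the sampling ratio.
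\end{itemize}

Section II recalls the algorithm, and Section III rewrites it for the analysis.
Section IV states the results, Section V compares the two proofs, and Section VI concludes.
Complete proofs are in the appendices.

\section{Preliminaries and Backgrounds}
A set $\mathcal N$ of $n$ clients seeks to minimize
\[
f(\bm x):=\frac1n\sum\nolimits_{i\in\mathcal N}f_i(\bm x),\qquad \bm x\in\mathbb R^d.
\]
Client $i$ has a stochastic gradient $g_i$ of $f_i$.
The starting point is $\bm x^0$, and $\varGamma:=f(\bm x^0)-\inf f$ is finite.

FedDeper \cite[Algorithm 1]{Deper} has a step size $\eta>0$, a penalty $\rho\ge0$, a mixing rate $\lambda\in[\frac12,1]$, and $\tau\ge1$ local steps.
Every personalized model starts at $\bm v_{i,0}^0=\bm x^0$.
Round $k\in\{0,\dots,K-1\}$ has three parts.

(i) Broadcasting: The server sends $\bm x^k$ to a uniformly random $m$-element set $\mathcal U^k\subseteq\mathcal N$, drawn independently of the past.
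We call $p:=m/n$ the sampling ratio.

(ii) Local Update: Client $i\in\mathcal U^k$ sets $\bm y_{i,0}^k=\bm x^k$ and, for $j=0,\dots,\tau-1$, computes
\begin{equation}\label{eq.local}
\begin{aligned}
\bm y_{i,j+1}^k&=\bm y_{i,j}^k-\eta g_i(\bm y_{i,j}^k)-\rho(\bm v_{i,j}^k+\bm y_{i,j}^k-2\bm x^k),\\
\bm v_{i,j+1}^k&=\bm v_{i,j}^k-\eta g_i(\bm v_{i,j}^k).
\end{aligned}
\end{equation}
The models stored for the next round are
\begin{equation}\label{eq.mix}
\bm v_{i,0}^{k+1}=
\begin{cases}
(1-\lambda)\bm v_{i,\tau}^k+\lambda\bm y_{i,\tau}^k,& i\in\mathcal U^k,\\
\bm v_{i,0}^k,& i\notin\mathcal U^k.
\end{cases}
\end{equation}

(iii) Global Aggregation: $\bm x^{k+1}=\frac1m\sum_{i\in\mathcal U^k}\bm y_{i,\tau}^k$.

\section{Depersonalization as Perturbed SGD}
\subsection{Letting Every Client Compute}
For the analysis, all $n$ clients run (\ref{eq.local}) in every round, and those outside $\mathcal U^k$ discard their results.
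This does not change $\bm x^k$ or $\bm v_{i,0}^k$.
The set $\mathcal U^k$ is then independent of the history $\mathcal F^k$ before round $k$ and the local trajectories of round $k$, taken together.

\subsection{Collecting Drift and Penalty in One Error}
Put $\alpha:=\eta\tau$ and rescale the displacements:
\begin{align*}
\bm a_{i,j}^k&:=(\bm y_{i,j}^k-\bm x^k)/\alpha, &
\bm b_{i,j}^k&:=(\bm v_{i,j}^k-\bm v_{i,0}^k)/\alpha,\\
\bm u_i^k&:=(\bm v_{i,0}^k-\bm x^k)/\alpha, &
\bm\delta^k&:=(\bm x^{k+1}-\bm x^k)/\alpha.
\end{align*}
Thus $\bm a$ and $\bm b$ record movement within a round, $\bm u$ is the offset inherited from earlier rounds, and $\bm\delta$ is the server step.
We omit the indices $i,k$ when no confusion can arise.
Summing (\ref{eq.local}) gives, for $0\le j\le\tau$,
\begin{equation}\label{eq.sum}
\begin{aligned}
\bm a_j&=-\frac1\tau\sum\nolimits_{l<j}\big(\nabla f_i(\bm x)+\bm\xi_l+\bm e_l\big),\\
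\bm b_j&=-\frac1\tau\sum\nolimits_{l<j}\big(\nabla f_i(\bm x)+\bm\xi'_l+\bm e'_l\big).
\end{aligned}
\end{equation}
Here $\bm\xi_l:=g_i(\bm y_l)-\nabla f_i(\bm y_l)$ and $\bm\xi'_l:=g_i(\bm v_l)-\nabla f_i(\bm v_l)$ are the gradient noises, and the errors are
\begin{equation}\label{eq.err}
\begin{aligned}
\bm e_l&:=\nabla f_i(\bm y_l)-\nabla f_i(\bm x)+\frac\rho\eta(\bm v_l+\bm y_l-2\bm x),\\
\bm e'_l&:=\nabla f_i(\bm v_l)-\nabla f_i(\bm x).
\end{aligned}
\end{equation}

\subsection{Measuring the Whole Run with One Norm}
For families of random vectors $\bm z=(\bm z_i^k)$ and $\bm w=(\bm w_i^k)$, let
\begin{equation}\label{eq.norm}
\langle\bm z,\bm w\rangle_K:=\frac1{nK}\sum_{k=0}^{K-1}\sum_{i\in\mathcal N}\EE\langle\bm z_i^k,\bm w_i^k\rangle
\end{equation}
and $\run{\bm z}^2:=\langle\bm z,\bm z\rangle_K$.
A family without a client index, such as $\bm\delta$, is treated as constant in $i$.
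This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities apply.

Since $\bm u^0=\bm 0$, advancing $\bm u$ by one round cannot decrease its norm.
A one-round estimate for $\bm u$ therefore bounds $\run{\bm u}$ in terms of itself.
This observation takes the place of the potential function.

\section{Convergence Analysis}
We work under the three assumptions used in \cite{Deper}; see Remark \ref{rem.smooth} on the wording of the first.
\begin{assumption}\label{A1}
$\beta$-smooth: $\|\nabla f_i(\bm y)-\nabla f_i(\bm y')\|\le\beta\|\bm y-\bm y'\|$ for all $i,\bm y,\bm y'$.
\end{assumption}
\begin{assumption}\label{A2}
Unbiased gradient and bounded variance: $\EE g_i(\bm y)=\nabla f_i(\bm y)$ and $\EE\|g_i(\bm y)-\nabla f_i(\bm y)\|^2\le\varsigma^2$ for all $i,\bm y$.
\end{assumption}
\begin{assumption}\label{A3}
Bounded dissimilarity: there are $B\ge1$ and $G\ge0$ such that, for all $\bm x$,
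\[
\frac1n\sum\nolimits_{i\in\mathcal N}\|\nabla f_i(\bm x)\|^2\le B^2\|\nabla f(\bm x)\|^2+G^2.
\]
\end{assumption}
As usual, data samples are independent across clients, steps and rounds, and independent of the client sets.
The two gradients within one step of (\ref{eq.local}) may share a sample.
Write
\begin{gather*}
h:=\eta\tau\beta,\qquad \tilde B^2:=1+2B^2\Big(\frac1m-\frac1n\Big),\\
\tilde G^2:=2G^2\Big(\frac1m-\frac1n\Big).
\end{gather*}

\begin{theorem}\label{thm.main}
Under Assumptions \ref{A1}--\ref{A3}, if $\rho\le\eta\beta$ and
\begin{equation}\label{eq.step}
h\le\min\Big\{\frac1{144\tilde B^2},\ \frac1{100B},\ \frac p{60}\Big\},
\end{equation}
then for every $K\ge1$,
\begin{multline}\label{eq.main}
\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bm x^k)\|^2\le\frac{3\varGamma}{\eta\tau K}\\
+8h\Big(\tilde G^2+\frac{\varsigma^2}{\tau m}\Big)+135h^2\Big(G^2+\frac{\varsigma^2}\tau\Big).
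\end{multline}
\end{theorem}

The original theorem follows by comparing constants.

\begin{corollary}[Theorem 1 of \cite{Deper}]\label{cor.source}
Let
\begin{gather*}
l_p^1:=\tfrac{15(1-p)^2}{49p^2},\qquad l_p^2:=1+\tfrac{25}{3136p}+\tfrac{75(1-p)^2}{3136p^2},\\
l_p^3:=\tfrac57+\tfrac5{49p},\qquad q:=5+75p+\tfrac{15(1-p)^2}p.
\end{gather*}
Under Assumptions \ref{A1}--\ref{A3}, if $\rho\le\eta\beta$ and
\begin{equation}\label{eq.oldstep}
h\le\min\Bigg\{\frac1{144\tilde B^2},\ \frac1{84\sqrt2\sqrt{l_p^1+l_p^2B^2+l_p^3\tilde B^2}}\Bigg\},
\end{equation}
then
\begin{equation}\label{eq.old}
\begin{aligned}
&\frac1K\sum_{k=0}^{K-1}\EE\|\nabla f(\bm x^k)\|^2\le\frac{24\varGamma}{\eta\tau K}+12h\big(4\tilde G^2+\tfrac{\varsigma^2}{\tau m}\big)\\
&\quad+24h^2\Big[\big(1120+\tfrac{160}p\big)\tilde G^2\\
&\qquad\quad+\big(1548+\tfrac{25}{2p}+\tfrac{97}6+\tfrac{75(1-p)^2}{2p^2}\big)G^2\\
&\qquad\quad+\big(330p+\tfrac{40}{mp}+\tfrac{280}m+\tfrac{73}{12}\big)\tfrac{\varsigma^2}\tau\Big]\\
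&\quad+192h^3\big(3G^2+\tfrac{\varsigma^2}\tau\big)+96h^4\big(12G^2+\tfrac{(3p+20q)\varsigma^2}{p\tau}\big)\\
&\quad+576h^5\big(4G^2+\tfrac{\varsigma^2}\tau\big)+5760h^6\tfrac{q\varsigma^2}{p\tau}.
\end{aligned}
\end{equation}
\end{corollary}

\begin{remark}
Take $\eta=\sqrt{m/(\tau K)}$ and $\rho\le\eta\beta$, with $K$ large enough for (\ref{eq.step}).
The right side of (\ref{eq.main}) then equals
\[
\frac{3\varGamma+8\beta(m\tau\tilde G^2+\varsigma^2)}{\sqrt{m\tau K}}+\frac{135\beta^2m(\tau G^2+\varsigma^2)}K,
\]
which recovers the sublinear rate of \cite[Corollary 1]{Deper}.
\end{remark}

\begin{remark}\label{rem.smooth}
In \cite{Deper}, $\beta$-smoothness is displayed as a quadratic upper bound on $f_i$, but the proofs use Lipschitz gradients from their first lemma onward.
The Lipschitz reading is needed, because (\ref{eq.old}) is false under the upper bound alone.

To see this, take $n=m=\tau=2$, $d=\beta=1$, $\rho=\varsigma=x^0=0$ and a small $\eta$.
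Let $f_1(x)=x^2/2+2x$ and $f_2(x)=x^2/2+\phi(x)$, where $\phi'$ is continuous and nonincreasing, equals $-1$ for $x\le0$, and equals $\eta-3$ for $x\ge\eta$.
The upper bound holds because $\phi$ is concave, and Assumption \ref{A3} holds with $B=1$ and $G=5/2$.
The two clients end each round at $\mp\eta(4-2\eta)$, so $x^k=0$ and $f'(x^k)^2=1/4$ for all $k$.
Yet the right side of (\ref{eq.old}) has a limit of order $\eta^2$ as $K\to\infty$.
\end{remark}

\section{Comparison with the Original Analysis}
\begin{table}[t]
\centering
\caption{The Two Analyses of FedDeper}\label{tab}
\begin{tabular}{lcc}
\toprule
& \cite{Deper} & This paper\\
\midrule
Lemmas & 6 & 3\\
Recursion unrolled over local steps & yes & no\\
Potential function over rounds & yes & no\\
Highest power of $h$ in the bound & 6 & 2\\
Highest power of $1/p$ in the bound & 2 & 0\\
\bottomrule
\end{tabular}
\end{table}
\noindent\textbf{Proof Structure:}
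Table \ref{tab} lists the differences.
Each of our lemmas follows directly from the update rules, and none requires a small step size.
Condition (\ref{eq.step}) enters only when the resulting scalar inequalities are solved.

\noindent\textbf{Effect of the Sampling Ratio:}
For small $p$ and fixed $B$, both step-size conditions allow $h$ of order $p$.
At such a step size, the term $900h^2G^2(1-p)^2/p^2$ of (\ref{eq.old}) remains a constant multiple of $G^2$.
The last two terms of (\ref{eq.main}) instead tend to zero with $p$.

\section{Conclusion}
We proved the convergence theorem for the global model of FedDeper by averaging over rounds before estimating any deviation.
This has two benefits:
(i) the argument reduces to a few scalar inequalities, and
(ii) stale personalized models are seen to restrict the step size without adding a factor $1/p$ to the bound.

\onecolumn
\appendices
\section{Proof of Lemmas}
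Assumptions \ref{A1}--\ref{A3} and $\rho\le\eta\beta$ are in force.
By induction from Assumptions \ref{A1} and \ref{A2}, all iterates have finite second moments, so every norm below is finite.
We write
\[
\bar{\bm\delta}^k:=\EE[\bm\delta^k\mid\mathcal F^k],\qquad
Q:=\sqrt{G^2+\varsigma^2/\tau},\qquad
\tilde Q:=\sqrt{\tilde G^2+\varsigma^2/(\tau m)}.
\]

\begin{definition}[Averaged Deviations]
The gradient norm, local deviation, aggregation gap and staleness are
\[
\gamma:=\run{\nabla f(\bm x)},\qquad
R:=\max_{0\le j\le\tau}\max\{\run{\bm a_j},\run{\bm b_j}\},\qquad
D:=\run{\bm\delta},\qquad
S:=\run{\bm u}.
\]
The error level is $E:=h(3R+S)$.
\end{definition}
The left side of (\ref{eq.main}) is $\gamma^2$.

\begin{lemma}[Bounded Local Deviation and Aggregation Gap]\label{lem.round}
We have
\[
R\le B\gamma+Q+E,\qquad D\le\tilde B\gamma+\tilde Q+E,\qquad \run{\bar{\bm\delta}+\nabla f(\bm x)}\le E.
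\]
\end{lemma}
\begin{proof}
Since $\bm y_l-\bm x=\alpha\bm a_l$ and $\bm v_l-\bm x=\alpha(\bm b_l+\bm u)$, Assumption \ref{A1} and $\rho/\eta\le\beta$ show that both errors in (\ref{eq.err}) have length at most $h(2\|\bm a_l\|+\|\bm b_l\|+\|\bm u\|)$. Hence
\begin{equation}\label{eq.E}
\run{\bm e_l}\le E,\qquad \run{\bm e'_l}\le E\qquad(0\le l<\tau).
\end{equation}
Given $\mathcal F^k$ and $\mathcal U^k$, the noises $(\bm\xi_{i,l}^k)_{i,l}$ are martingale differences when ordered by step and then by client.
They are thus centered and pairwise orthogonal, with second moments at most $\varsigma^2$. The same holds for $\bm\xi'$.
With Assumption \ref{A3}, this gives
\[
\Big\|\frac1\tau\sum\nolimits_{l<j}\big(\nabla f_i(\bm x)+\bm\xi_l\big)\Big\|_K^2\le B^2\gamma^2+G^2+\frac{\varsigma^2}\tau\le(B\gamma+Q)^2\qquad(0\le j\le\tau),
\]
and likewise with $\bm\xi'$. The first claim follows from (\ref{eq.sum}), (\ref{eq.E}) and the triangle inequality.

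Next, let $\hat{\bm e}_i:=\frac1\tau\sum_{l<\tau}\bm e_{i,l}$, so that $\run{\hat{\bm e}}\le E$. The server step is
\begin{equation}\label{eq.delta}
\bm\delta=\frac1m\sum_{i\in\mathcal U}\bm a_{i,\tau}
=-\frac1m\sum_{i\in\mathcal U}\nabla f_i(\bm x)-\frac1{m\tau}\sum_{i\in\mathcal U}\sum_{l<\tau}\bm\xi_{i,l}-\frac1m\sum_{i\in\mathcal U}\hat{\bm e}_i.
\end{equation}
For fixed vectors $\bm z_1,\dots,\bm z_n$ with mean $\bar{\bm z}$ and $n\ge2$, expanding the square with the inclusion probabilities $\frac mn$ and $\frac{m(m-1)}{n(n-1)}$ gives the usual sampling formula
\[
\EE\Big\|\frac1m\sum_{i\in\mathcal U}\bm z_i\Big\|^2
=\|\bar{\bm z}\|^2+\frac{n-m}{m(n-1)}\cdot\frac1n\sum_i\|\bm z_i-\bar{\bm z}\|^2
\le\|\bar{\bm z}\|^2+2\Big(\frac1m-\frac1n\Big)\frac1n\sum_i\|\bm z_i\|^2.
\]
The final bound is trivial for $n=1$.
So the first term on the right of (\ref{eq.delta}) has squared norm at most $\tilde B^2\gamma^2+\tilde G^2$.
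The second is orthogonal to it and has squared norm at most $\varsigma^2/(\tau m)$, so their sum has norm at most $\tilde B\gamma+\tilde Q$.
The third has norm at most $\run{\hat{\bm e}}\le E$, by Jensen's inequality and the independence of $\mathcal U^k$ from $(\hat{\bm e}_i^k)_i$.
This proves the second claim.

Finally, (\ref{eq.delta}) gives $\bar{\bm\delta}^k+\nabla f(\bm x^k)=-\EE[\frac1n\sum_i\hat{\bm e}_i^k\mid\mathcal F^k]$, and Jensen's inequality yields the third claim.
\end{proof}

\begin{lemma}[Bounded Staleness]\label{lem.stale}
We have $S\le2R+4T$, where $T:=\dfrac D{\sqrt p}+\dfrac{\gamma+E}p$.
\end{lemma}
\begin{proof}
Let $\bm r:=(1-\lambda)\bm b_\tau+\lambda\bm a_\tau$, so that $\run{\bm r}\le R$. By (\ref{eq.mix}),
\[
\bm u_i^{k+1}=\bm w_i^k-\bm\delta^k,\qquad\text{where}\qquad
\bm w_i^k:=\begin{cases}(1-\lambda)\bm u_i^k+\bm r_i^k,& i\in\mathcal U^k,\\ \bm u_i^k,& i\notin\mathcal U^k.\end{cases}
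\]
The event $i\in\mathcal U^k$ has probability $p$ and is independent of $(\bm u_i^k,\bm r_i^k)$. Since $\frac12\le\lambda\le1$,
\[
\run{\bm w}^2\le(1-p)S^2+p(S/2+R)^2,\qquad
\run{\bm w-\bm u}=\sqrt p\,\run{\bm r-\lambda\bm u}\le\sqrt p\,(S+R).
\]
As $\bm u^k$ is $\mathcal F^k$-measurable, Lemma \ref{lem.round} gives $|\langle\bm u,\bm\delta\rangle_K|=|\langle\bm u,\bar{\bm\delta}\rangle_K|\le S(\gamma+E)$.

Now $S$ is the norm of $(\bm u^0,\dots,\bm u^{K-1})$, while $\run{\bm w-\bm\delta}$ is the norm of $(\bm u^1,\dots,\bm u^K)$. Because $\bm u^0=\bm0$,
\begin{align*}
S^2\le\run{\bm w-\bm\delta}^2
&=\run{\bm w}^2-2\langle\bm u,\bm\delta\rangle_K-2\langle\bm w-\bm u,\bm\delta\rangle_K+D^2\\
&\le(1-p)S^2+p(S/2+R)^2+2S(\gamma+E)+2\sqrt p\,(S+R)D+D^2.
\end{align*}
Subtracting $(1-p)S^2$ and dividing by $p$, we obtain
\[
S^2\le(S/2+R)^2+2(S+R)T+T^2\le(S/2+R+2T)^2.
\]
Taking square roots proves the lemma.
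\end{proof}

\begin{lemma}[Overall Progress]\label{lem.descent}
We have $\gamma^2\le\dfrac{2\varGamma}{\alpha K}+E^2+hD^2$.
\end{lemma}
\begin{proof}
Smoothness gives $f(\bm x^{k+1})-f(\bm x^k)\le\alpha\langle\nabla f(\bm x^k),\bm\delta^k\rangle+\frac{\alpha h}2\|\bm\delta^k\|^2$.
Take expectations, average over $k$, and use the third claim of Lemma \ref{lem.round}:
\[
-\frac{2\varGamma}{\alpha K}\le2\langle\nabla f(\bm x),\bar{\bm\delta}\rangle_K+hD^2\le-2\gamma^2+2\gamma E+hD^2\le-\gamma^2+E^2+hD^2.\qedhere
\]
\end{proof}

\section{Proof of Theorems}
\begin{proof}[Proof of Theorem \ref{thm.main}]
Put $P:=\sqrt h\,\tilde Q$. Since $B,\tilde B\ge1$, Lemma \ref{lem.round} and (\ref{eq.step}) give
\begin{equation}\label{eq.RD}
hR\le\frac{\gamma+E}{100}+hQ,\qquad \sqrt h\,D\le\frac{\gamma+E}{12}+P.
\end{equation}
Insert Lemma \ref{lem.stale} into $E=h(3R+S)$, and use (\ref{eq.RD}) with $h/p\le\frac1{60}$ and $\sqrt{h/p}\le\frac17$:
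\[
E\le5hR+4\sqrt{\frac hp}\,\sqrt h\,D+\frac{4h}p(\gamma+E)
\le\Big(\frac1{20}+\frac1{21}+\frac1{15}\Big)(\gamma+E)+5hQ+\frac47P.
\]
The three fractions sum to $\frac{69}{420}<\frac16$, so $E\le\gamma/5+6hQ+P$.
Squaring this bound and the second bound in (\ref{eq.RD}) yields
\[
E^2\le\frac3{25}\gamma^2+108h^2Q^2+3P^2,\qquad hD^2\le\frac{\gamma^2+E^2}{36}+2P^2.
\]
Lemma \ref{lem.descent} now gives
\[
\gamma^2\le\frac{2\varGamma}{\alpha K}+\frac{\gamma^2}{36}+\frac{37}{36}E^2+2P^2
\le\frac{2\varGamma}{\alpha K}+\frac{\gamma^2}6+6P^2+111h^2Q^2.
\]
Hence $\gamma^2\le3\varGamma/(\alpha K)+8P^2+135h^2Q^2$, which is (\ref{eq.main}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.source}]
We have $(84\sqrt2)^2=14112$, $l_p^2\ge1$ and $l_p^3\tilde B^2\ge\frac57$. Thus (\ref{eq.oldstep}) implies
\[
\frac1{h^2}\ge\frac{4320(1-p)^2}{p^2}+14112B^2+10080.
\]
In particular $h\le1/(100B)$, and
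\[
\frac{p^2}{h^2}\ge4320(1-p)^2+21600p^2=3600+720(6p-1)^2\ge60^2.
\]
So (\ref{eq.step}) holds and Theorem \ref{thm.main} applies.
All terms of (\ref{eq.old}) are nonnegative.
Its first two terms dominate the first two terms of (\ref{eq.main}), and its coefficients of $h^2G^2$ and $h^2\varsigma^2/\tau$ are both at least $24\cdot\frac{73}{12}=146>135$.
Therefore (\ref{eq.main}) implies (\ref{eq.old}).
\end{proof}

\end{document}
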